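# A Distribution-Free Estimator for Large Dimensional Covariance Matrices under General Convex Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** The usual benchmark for a large covariance matrix estimator is an oracle that keeps the sample eigenvectors and chooses the eigenvalues with knowledge of the truth. We construct a feasible estimator whose risk is asymptotically no larger than the oracle's, without a model for the data, under any convex loss of a regular trace type. Examples include Stein's loss, the nuclear norm, the squared Wasserstein distance, and Frobenius loss for the inverse, even when variables outnumber observations. We assume iid observations, a bounded ratio of dimension to sample size, bounded fourth moments in every direction, and known bounds on the population eigenvalues. The oracle must assign a common value to the sample eigenvalues below an arbitrarily small fixed threshold. A nondegeneracy condition allows the threshold to be zero. We also estimate, consistently on average, how each sample eigenvector above the threshold is spread over the population eigenspaces. No rate of convergence is obtained.

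**Keywords:** Covariance matrix estimation; General asymptotics; Nonlinear shrinkage; Precision matrix; Wave operators.

## 1 Introduction

A covariance matrix is usually estimated in order to be transformed. Portfolio selection and generalized least squares need its inverse, whitening needs its inverse square root, and simulation needs its square root. Each use has its own loss function, and the distribution of the data is rarely known. One would like a method that is optimal for the chosen loss, whatever that distribution may be.

Ledoit and Wolf (2000) achieved this for Frobenius loss and a class with two parameters. Under moment conditions alone, their estimator asymptotically matches the combination of the identity and the sample covariance matrix that is best in hindsight. Their list of open directions includes nonlinear shrinkage and other loss functions.

Progress in those directions has relied on models. Ledoit and Péché (2011) found the limit of the nonlinear oracle for linear transforms of vectors with iid coordinates. That model underlies Ledoit and Wolf (2012, 2021) and Ding, Li and Yang (2024), who treat losses whose oracle has a closed form. It also underlies the efficiency theory for sample splitting in Lam (2016). Donoho, Gavish and Johnstone (2018) cover many losses for spiked populations. Bun, Allez, Bouchaud and Potters (2016) derive formulas for elliptical data. The local laws of Fan, Ma, Paquette and Wang (2026) and Ma and Misiakiewicz (2026) dispense with independent coordinates. They still require quadratic forms to concentrate, which fails for a multivariate $t$ distribution.

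This paper removes the model and the closed form together. For every loss in a broad convex class, we match the hindsight choice of the eigenvalues under a fourth moment condition. The oracle may also choose $o(p)$ off-diagonals in the sample eigenbasis, where $p$ is the dimension, so it can have $o(p^2)$ free parameters. To our knowledge, the nuclear norm case with a general population spectrum is new even for normal data.

There are two obstacles. First, most losses are nonlinear in the true matrix, so they cannot be cross-validated one observation at a time. We hold out a vanishing fraction of the sample and multiply independent covariance estimates, a variant of the device of Kong and Valiant (2017). Second, holding out data changes the sample eigenvectors, and hence the oracle. Without a model there is no limiting formula to connect the two oracles.

Our main step resolves the second obstacle. We show that everything the oracle can use is already contained in an algebra generated by reweighted sample covariance matrices. The proof regards one observation as a rank-one perturbation and compares its forward and backward wave operators. The statement is analogous to Popa's (1983) results on commutants in free products, but no freeness is assumed here.

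Section 2 defines the losses and the oracle. Section 3 constructs the estimator and states its properties. Section 4 concludes. The Appendix proves the results of Section 3.

## 2 Analysis in Finite Sample

Let $x_1,\dots,x_n$ be iid in $\mathbb R^p$, with mean zero and covariance matrix $\Sigma$. Let $S=n^{-1}\sum_kx_kx_k^t$ have eigenvalues $l_1\le\dots\le l_p$ and orthonormal eigenvectors $u_1,\dots,u_p$. Write $\tau(A)=\operatorname{tr}(A)/p$ and $\|A\|^2=\tau(AA^*)$. A matrix sequence is called *bounded* if its operator norms are bounded.

### 2.1 The Loss and the Oracle

Fix compact intervals $\mathcal I\subset[0,\infty)$ and $\mathcal J\subset\mathbb R$. The eigenvalues of $\Sigma$ lie in $\mathcal I$. A decision is a real symmetric matrix $D$ with eigenvalues in $\mathcal J$. It may estimate $\Sigma$ or a transform such as $\Sigma^{-1}$.

**Definition 1.** *A loss $L(D,\Sigma)$ is **regular** if, for every $\varepsilon>0$, there are real polynomials $\ell$ and $g$ in two noncommuting variables such that, in every dimension and for all $D,D',\Sigma$ as above,*

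$$|L(D,\Sigma)-\tau\,\ell(D,\Sigma)|\le\varepsilon, \tag{1}$$

$$L(D',\Sigma)\ge L(D,\Sigma)+\tau[g(D,\Sigma)(D'-D)]-\varepsilon. \tag{2}$$

By (2), a regular loss is convex in $D$. By (1), it is bounded, and uniformly continuous in $D$ for $\|\cdot\|$, uniformly in the dimension.

**Lemma 2.1.** *For $1\le q<\infty$ and $f$ continuous on $\mathcal I$, the losses*

$$\tau|D-f(\Sigma)|^q\qquad\text{and}\qquad\tau|\Sigma^{1/2}D\Sigma^{1/2}-I|^q$$

*are regular. If $\mathcal I,\mathcal J\subset(0,\infty)$, so are Stein's loss and the squared Bures–Wasserstein distance,*

$$\tau(\Sigma^{-1}D-\log D+\log\Sigma-I)\qquad\text{and}\qquad\tau\big(D+\Sigma-2(\Sigma^{1/2}D\Sigma^{1/2})^{1/2}\big).$$

**Proof of Lemma 2.1.** When $q=1$, first approximate $|t|$ uniformly by $(t^2+\varepsilon^2)^{1/2}$. Each loss is then an affine function of $D$ plus the trace of a $C^1$ convex function of an affine expression in $D$. It therefore lies above its tangent planes. The loss and its gradient are built from sums, products and continuous functions of symmetric matrices with spectra in fixed compact sets. The Weierstrass theorem supplies $\ell$ and $g$. □

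**Definition 2.** *For $\delta\ge0$ and an integer $b\ge0$, let $\mathcal D(\delta,b)$ be the set of decisions $D$ such that*

- *$u_i^tDu_j=0$ whenever $|i-j|>b$;*
- *$D$ acts as a multiple of the identity on $\operatorname{span}\{u_i:l_i\le\delta\}$.*

*The **oracle loss** is $L^{\rm or}(\delta,b)=\min_{D\in\mathcal D(\delta,b)}L(D,\Sigma)$.*

The minimum is taken separately for each sample. The customary nonlinear shrinkage oracle corresponds to $\delta=b=0$.

### 2.2 Interpretations

Let $(\lambda_j,\gamma_j)$ be the eigenpairs of $\Sigma$. The probability measure

$$\pi_i=\sum_j(u_i^t\gamma_j)^2\,\delta_{\lambda_j}$$

describes how $u_i$ is spread over the population eigenspaces. For some losses, the oracle with $b=0$ is determined by these measures. Under $\|D-f(\Sigma)\|^2$, its unconstrained eigenvalues are $\int f\,d\pi_i$. Under Stein's loss, they are the harmonic means of the $\pi_i$.

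For the nuclear norm or the Wasserstein distance, the minimization does not separate across eigenvalues. Our argument never solves this minimization, which is why it covers both kinds of loss.

## 3 Analysis under General Asymptotics

### 3.1 Assumptions

We consider a sequence of models indexed by $n$, and usually suppress the index. Fix $K\ge1$.

**Assumption 1.** $p/n\le K$.

**Assumption 2.** $\mathrm E(u^tx_1)^4\le K$ *for every unit vector $u$.*

**Assumption 3.** *The eigenvalues of $\Sigma$ lie in the known interval $\mathcal I$.*

These assumptions are in force from now on. The dependence among coordinates is otherwise arbitrary, and the spectrum need not converge. Compared with the moment condition of Ledoit and Wolf (2000), Assumption 2 uses four moments instead of eight, but in every direction. Since the sequence of models is arbitrary, results proved under these assumptions hold uniformly over them.

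### 3.2 The Estimator

Put $h=\lfloor\log n\rfloor$ and $m=\lfloor n/h^3\rfloor$. Set aside $h$ *groups*, numbered $0,\dots,h-1$, each made of $h$ *folds* of $m$ observations. This uses at most $n/h$ observations. The others form the training set $\mathcal T$.

List all polynomials with rational coefficients in the noncommuting letters $s,r_0,r_1,\dots$ as $P_1,P_2,\dots$. Allow repetitions, and arrange that $P_j$ involves only $s,r_0,\dots,r_{j-1}$. The letter $s$ stands for $\Sigma$. To *evaluate $s$ on a group* means to replace its $i$th occurrence in each monomial by the sample covariance matrix of the $i$th fold of that group.

Let $\psi=(1+\tanh)/2$. For $k\in\mathcal T$, define recursively

$$\hat w_{0k}=1,\qquad \hat w_{jk}=\psi\big(x_k^t\hat W_jx_k/p\big),\qquad \hat R_j=\Big(I+\frac1n\sum_{k\in\mathcal T}\hat w_{jk}x_kx_k^t\Big)^{-1},$$

where $\hat W_j=P_j(s,\hat R_0,\dots,\hat R_{j-1})$ with $s$ evaluated on group $j$. Let $\chi$ be the nearest-point map onto $\mathcal J$. The $j$th *candidate* is

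$$\hat C_j=\chi\big(\text{symmetric part of }P_j(0,\hat R_0,\dots,\hat R_{j-1})\big).$$

Given $J$, take $\ell$ from (1) with $\varepsilon=1/J$. Put $\hat L_j=\tau\,\ell(\hat C_j,s)$, with $s$ evaluated on group $0$. Our estimator is

$$\boxed{\hat D_J=\hat C_{\hat\jmath},\qquad \hat\jmath=\arg\min_{j\le J}\hat L_j.} \tag{3}$$

For fixed $J$, it is defined for all large $n$ and takes polynomial time. It is rotation-equivariant. It is well-conditioned whenever $\mathcal J\subset(0,\infty)$.

For the analysis we use ideal versions, based on the full sample and on nonrandom weight functions. Put $w_0=1$ and

$$W_j=P_j(\Sigma,R_0,\dots,R_{j-1}),\qquad w_j(x)=\mathrm E\big[\psi(x_1^tW_jx_1/p)\mid x_1=x\big],$$

$$S_j=\frac1n\sum_{k=1}^nw_j(x_k)x_kx_k^t,\qquad R_j=(I+S_j)^{-1}.$$

Thus $S_0=S$. Define $C_j$ like $\hat C_j$, with $R_i$ in place of $\hat R_i$.

**Lemma 3.1.** *For each fixed polynomial $W$ in $\Sigma,R_0,R_1,\dots$, both $\operatorname{Var}\tau(W)$ and $\mathrm E\operatorname{Var}(x_1^tWx_1/p\mid x_1)$ are $O(1/n)$.*

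**Lemma 3.2.** *For each $j$, $\mathrm E\|\hat C_j-C_j\|^2\to0$. For each regular loss and each $J$, there is an $n_J$ such that, for $n\ge n_J$ and every model,*

$$\mathrm E L(\hat D_J,\Sigma)\le\min_{j\le J}\mathrm E L(C_j,\Sigma)+\frac4J,\qquad \mathrm E|\hat L_{\hat\jmath}-L(\hat D_J,\Sigma)|\le\frac2J. \tag{4}$$

Let $J_n\to\infty$ slowly enough that $n_{J_n}\le n$ for large $n$, and put $D^*=\hat D_{J_n}$. This choice depends only on $K$, the two intervals and the loss.

### 3.3 Matrices that Commute with the Sample Covariance Matrix

The next lemma implies that, when $p/n$ has a positive limit, the spectral measure of a single observation becomes absolutely continuous.

**Lemma 3.3.** *For $\operatorname{Im}z>0$ and $T\ge2$,*

$$\limsup_n\ \mathrm E\Big(\operatorname{Im}\frac{x_1^t(S-z)^{-1}x_1}{n}-T\Big)_+\le\frac{4K}{T}.$$

To state our structural result, take limits along a free ultrafilter $\omega$ on the sample sizes. Consider bounded sequences of random complex matrices, and identify two of them when $\lim_\omega\mathrm E\|A_n-A_n'\|^2=0$. They form a von Neumann algebra $\mathcal U$, the tracial ultraproduct. Its trace is $\bar\tau(A)=\lim_\omega\mathrm E\tau(A_n)$, and we write $\|A\|_2^2=\bar\tau(AA^*)$. An element is *real* if real matrices represent it.

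Let $\mathcal N$ be the von Neumann subalgebra generated by the $R_j$. Let $\mathcal M$ be generated by $\mathcal N$ and $\Sigma$. The statistician has access to $\mathcal N$, whereas gradients of the loss at points of $\mathcal N$ belong to $\mathcal M$. Let $e\in\mathcal N$ be the spectral projection of $R_0$ at $1$, that is, the limiting null space of $S$.

**Theorem 3.1.** *If a real element $A\in\mathcal M$ commutes with $R_0$, then $A(I-e)\in\mathcal N$.*

Thus, away from the null space, adjoining $\Sigma$ creates no new matrix that commutes with $S$.

### 3.4 Optimality Property of the Estimator

The following theorem is our main statistical result.

**Theorem 3.2.** *Let $L$ be regular. For every fixed $\delta>0$ and every sequence $b=o(p)$,*

$$\limsup_{n\to\infty}\big\{\mathrm E L(D^*,\Sigma)-\mathrm E L^{\rm or}(\delta,b)\big\}\le0.$$

*Moreover, $\hat L_{\hat\jmath}-L(D^*,\Sigma)\to0$ in mean.*

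The inequality is one-sided because $D^*$ need not keep the sample eigenvectors. The quantities of Section 2.2 can also be estimated directly. Let $\Pi_\delta$ be the orthogonal projection onto the matrices $\sum_id_iu_iu_i^t$ with $d_i$ constant on $\{i:l_i\le\delta\}$.

**Theorem 3.3.** *For every continuous $f$ on $\mathcal I$, there is an estimator $\hat F$ such that, for every $\delta>0$,*

$$\mathrm E\|\Pi_\delta\hat F-\Pi_\delta f(\Sigma)\|^2\to0.$$

*There are also estimators $\hat\pi_i$ such that, for every $\delta>0$,*

$$\mathrm E\,\frac1p\sum_{i:\,l_i>\delta}d_W(\hat\pi_i,\pi_i)\to0,$$

*where $d_W$ is the 1-Wasserstein distance.*

The threshold can be removed under one further condition.

**Assumption 4.** *We have $p/n\ge1/K$. For every $\varepsilon>0$ there is a $\kappa\in(0,1]$ such that, for large $n$, $\Pr(|Qx_1|^2\le\kappa p)\le\varepsilon$ for every orthogonal projection $Q$ of rank at least $\varepsilon p$.*

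By Chebyshev's inequality, the probability bound holds for $x_1=Az$ when $A$ and $A^{-1}$ are bounded and $z$ has independent standardized coordinates with bounded fourth moments. It is preserved under finite mixtures, and under multiplication by a positive random scalar with a fixed law.

**Theorem 3.4.** *Under Assumption 4, Theorem 3.2 also holds with $\delta=b=0$, and Theorem 3.3 holds with $\delta=0$.*

*In particular, suppose that the data are normal, $\mathcal I\subset(0,\infty)$ and $p/n\ge1/K$. Then the risk of $D^*$ exceeds that of any rotation-equivariant estimator with eigenvalues in $\mathcal J$ by at most $o(1)$.*

## 4 Conclusions

The distribution-free hindsight optimality of linear shrinkage extends to nonlinear shrinkage under every regular loss. The reason is Theorem 3.1, which does not involve the loss at all. In the normal case of Theorem 3.4, ignorance of the distribution costs nothing asymptotically among equivariant estimators.

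The argument uses compactness and gives no rate. The list of candidates was designed for the proof, and we make no claim about its performance in small samples. Operator norm loss is not covered. Rates, shorter candidate lists and dependent observations are natural next questions.

## Appendix A: Proofs of the Results in Section 3

Implied constants depend only on $K$, the intervals and the fixed polynomials or spectral parameters under discussion. Assumption 2 and $0\preceq S_j\preceq S$ give

$$\|\Sigma\|_{\rm op}^2\le K,\qquad \mathrm E|x_1|^4\le Kp^2,\qquad \mathrm E\|S-\Sigma\|^2\le Kp/n,\qquad \mathrm E\|S_j\|^2=O(1). \tag{5}$$

### A.1 Proof of Lemma 3.1

It suffices to consider a word $W=A_1\cdots A_d$. Let a superscript $\circ$ denote deletion of observation $k$, with the weight functions and the factor $1/n$ unchanged. If $A_i=R_j$, the Sherman–Morrison formula gives $A_i=A_i^\circ-\kappa_iv_iv_i^t$, where

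$$v_i=\frac{A_i^\circ x_k}{\sqrt n},\qquad \kappa_i=\frac{w_j(x_k)}{1+w_j(x_k)\,x_k^tA_i^\circ x_k/n}.$$

Here $\kappa_i\le1$. Also $\kappa_i|v_i|\le1$, because $(A_i^\circ)^2\preceq A_i^\circ$. If $A_i=\Sigma$, put $\kappa_i=0$.

Expand $W-W^\circ$ according to the first and last positions at which the rank-one term is chosen. With $A^\circ_{<i}$ and $A^\circ_{>i}$ denoting partial products,

$$W-W^\circ=-\sum_i\kappa_iA^\circ_{<i}v_iv_i^tA^\circ_{>i}+\sum_{i<i'}\big(\kappa_i\kappa_{i'}v_i^tA_{i+1}\cdots A_{i'-1}v_{i'}\big)A^\circ_{<i}v_iv_{i'}^tA^\circ_{>i'}.$$

The scalars in parentheses are bounded. Let $u$ be a unit vector independent of $x_k$. Then $u^t(W-W^\circ)u$ is a finite sum of bounded multiples of $(a^tx_k)(x_k^ta')/n$, where $a,a'$ are bounded vectors independent of $x_k$. Its second moment is $O(n^{-2})$.

The Efron–Stein inequality now gives $\operatorname{Var}(u^tWu)=O(1/n)$ for nonrandom $u$. Averaging over a basis proves the first claim. For the second, condition on $x_1$, take $u$ parallel to $x_1$, sum over $k\ge2$, and use (5). □

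### A.2 Proof of Lemma 3.2

For a fold covariance matrix $\tilde S$ and fixed vectors $a,v$,

$$\mathrm E\big(a^t(\tilde S-\Sigma)v\big)^2\le K|a|^2|v|^2/m,\qquad \mathrm E|\tilde Sv|^2\le K(1+p/m)|v|^2.$$

Consider a product containing $d$ independent fold matrices, whose other factors are bounded and independent of those folds. Replace the fold matrices by $\Sigma$, one at a time from the left. For a unit vector independent of the folds, the quadratic form of the product changes in mean square by

$$O\big((1+p/m)^d/m\big)=o(1). \tag{6}$$

The same bound holds for the normalized trace.

Set $\hat w_{jk}=0$ for $k\notin\mathcal T$. We prove by induction on $j$ that

$$\frac1n\sum_k\mathrm E|\hat w_{jk}-w_j(x_k)|\to0\qquad\text{and}\qquad\mathrm E\|\hat R_j-R_j\|^2\to0. \tag{7}$$

The first statement implies the second. Indeed, the resolvent identity gives

$$\tau|\hat R_j-R_j|\le\frac1n\sum_k|\hat w_{jk}-w_j(x_k)|\,\frac{|x_k|^2}{p}.$$

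The right side tends to zero in mean by Cauchy–Schwarz and (5), and $\|\hat R_j-R_j\|_{\rm op}\le1$.

For $j=0$, the first statement holds because $|\mathcal T|/n\to1$. For $j\ge1$, let $\Delta=P_j(\Sigma,\hat R_0,\dots,\hat R_{j-1})-W_j$. This matrix is bounded, and $\mathrm E\|\Delta\|^2\to0$ by induction. Hence

$$\frac1{np}\sum_k|x_k^t\Delta x_k|\le\big\{\tau(S)\,\tau(\Delta S\Delta^t)\big\}^{1/2}\to0$$

in probability. Group $j$ is independent of the training set and of the earlier $\hat R_i$, so (6) controls the effect of evaluating $s$ on that group. Lemma 3.1 controls the difference between $\psi(x_k^tW_jx_k/p)$ and $w_j(x_k)$. Since $\psi$ is bounded and Lipschitz, (7) follows.

The map $\chi$ is 1-Lipschitz for $\|\cdot\|$, so $\mathrm E\|\hat C_j-C_j\|^2\to0$. Apply (6) to group $0$, and use (1) and the continuity of $L$. For large $n$, uniformly over models,

$$\mathrm E\max_{j\le J}\Big(|\hat L_j-L(\hat C_j,\Sigma)|+|L(\hat C_j,\Sigma)-L(C_j,\Sigma)|\Big)\le2/J.$$

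Both inequalities in (4) follow. □

### A.3 Proof of Lemma 3.3

We begin with the standard leave-one-out calculation, as in Silverstein and Bai (1995), but retain the dependence on the omitted observation. Write $x=x_1$, $\eta=\operatorname{Im}z$, $G=(S-z)^{-1}$ and $G'=(S-xx^t/n-z)^{-1}$. Put

$$M=\mathrm EG',\qquad a=x^tG'x/n,\qquad \alpha=x^tMx/n.$$

Both $z(1+a)$ and $z(1+\alpha)$ have imaginary part at least $\eta$. Therefore $|1+a|^{-1}$ and $|1+\alpha|^{-1}$ are at most $|z|/\eta$.

Deleting another observation $x_k$ changes $a$ by at most $(|z|/\eta)|x^tG''x_k|^2/n^2$, where $G''$ omits both observations. The Efron–Stein inequality, applied conditionally on $x$, gives $\mathrm E|a-\alpha|^2=O(1/n)$.

Exchangeability and the Sherman–Morrison formula give

$$I+z\,\mathrm EG=\mathrm E\big[G'xx^t/(1+a)\big],\qquad \|\mathrm EG-M\|_{\rm op}=O(1/n).$$

We may replace $a$ by $\alpha$ at a cost of $o(1)$ in operator norm. To see this, test against two unit vectors and use Cauchy–Schwarz with Assumption 2. Since $G'$ is independent of $x$,

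$$M\big(\mathrm E[xx^t/(1+\alpha)]-z\big)=I+o(1).$$

Multiply on the right by $M^*$ and take imaginary parts. With $\beta=\operatorname{Im}\alpha/|1+\alpha|^2\in[0,|z|/\eta]$, we obtain

$$\operatorname{Im}M\succeq M\,\mathrm E[\beta xx^t]\,M^*-o(1)I. \tag{8}$$

Let $A=\{\beta>T\}$, $\theta=\mathrm E[\beta1_A]$ and $F=\mathrm E[\beta1_Axx^t]$. Since $\beta\operatorname{Im}\alpha\le1$,

$$n^{-1}\operatorname{tr}(F\operatorname{Im}M)=\mathrm E[\beta\operatorname{Im}\alpha\,1_A]\le\Pr(A)\le\theta/T.$$

On $A$ we have $|1+\alpha|\le1/\beta\le1/2$, so $\operatorname{Re}\alpha\le-1/2$. Consequently

$$n^{-1}\operatorname{tr}(FMFM^*)\ge\frac{|\operatorname{tr}FM|^2}{np}=\frac np\big|\mathrm E[\beta\alpha1_A]\big|^2\ge\frac{\theta^2}{4K}.$$

Together with (8), these bounds give $\theta^2/(4K)\le\theta/T+o(1)$. Hence $\limsup\theta\le4K/T$. Finally, $x^tGx/n=1-1/(1+a)$, whose imaginary part differs from $\beta$ by $o(1)$ in mean square. □

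### A.4 Proof of Theorem 3.1

We use standard facts about tracial von Neumann algebras; see Brown and Ozawa (2008). The $L^2$ projection onto a von Neumann subalgebra is a conditional expectation: it is positive, unital and bimodular. We denote these maps by $E_{\mathcal M}$ and $E_{\mathcal N}$. By Kaplansky's theorem, every element of such a subalgebra is an $L^2$ limit of a bounded sequence of polynomials in its generators. Entrywise conjugation fixes our generators. Hence both expectations preserve real elements, and real elements can be approximated using rational coefficients.

We also use the following classical result; see Kato (1966, Chapter X) and Yafaev (1992, Chapter 6).

**Rank-one scattering theorem.** *Let $H$ be bounded and self-adjoint, with purely absolutely continuous spectrum and cyclic vector $\phi$. Let $H'=H+\kappa\phi\phi^*$ with $\kappa>0$. The strong limits*

$$\Omega_\pm=\lim_{t\to\pm\infty}e^{itH'}e^{-itH}$$

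*exist and are isometries with the same range. In the spectral representation of $H$, the unitary $V=\Omega_+^*\Omega_-$ is multiplication by*

$$\frac{1+\kappa F(\lambda-i0)}{1+\kappa F(\lambda+i0)},\qquad F(z)=\langle\phi,(H-z)^{-1}\phi\rangle.$$

We have $\operatorname{Im}F(\lambda+i0)>0$ almost everywhere for the spectral measure. The multiplier therefore differs from $1$ almost everywhere, and $I-V$ has dense range.

Let $c=\lim_\omega p/n$. If $c=0$, then (5) gives $R_0=(I+\Sigma)^{-1}$ in $\mathcal U$, so $\mathcal M=\mathcal N$. Assume now that $c>0$.

Put $R=R_0$ and $Z=A-E_{\mathcal N}A$. Then $Z$ is real, commutes with $R$, and is orthogonal to $\mathcal N$. We must show that $Z(I-e)=0$.

By (5) and truncation, $S_j=R_j^{-1}-I$ defines an element of $L^2(\mathcal N)$. For every bounded sequence $B$,

$$\lim_\omega\mathrm E\tau(S_jB)=\bar\tau(S_jB). \tag{9}$$

Indeed, $\min(S_j,t)$ is a continuous function of $R_j$, and $\mathrm E\tau[(S_j-t)_+]=O(1/t)$.

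**Step 1: the limit seen from one observation.** Put $y=x_1/\sqrt p$. Let $R_j'$ be $R_j$ with observation $1$ deleted. For a polynomial $B$ in $\Sigma$ and the $R_j$, let $B'$ be the same polynomial in $\Sigma$ and the $R_j'$.

Consider the countable array $(y^tWy)$, where $W$ ranges over the words in $\Sigma$, $R_j$ and $R_j'$. Each entry has bounded second moment. The laws of the array are therefore tight and converge along $\omega$, as do the means of its entries.

Each realization of the limit defines a positive semidefinite form on the formal vectors $Wy$. Taking the quotient and completing gives a complex Hilbert space $\mathcal H$, a vector $y$, and bounded self-adjoint operators for which we keep the same names. Expectations involving these objects refer to the limit law.

Positivity and the vanishing of $2\times2$ minors pass to the limit. Thus $R_j'-R_j$ has rank at most one, and $B-B'$ has finite rank. The Sherman–Morrison formula also passes to the limit:

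$$R'=R+\kappa\phi\phi^*,\qquad \phi=R'y,\qquad \kappa=\frac{c}{1+c\langle y,R'y\rangle},\qquad Ry=\frac\kappa c\,\phi.$$

It follows that $y$ generates the same closed cyclic subspace $\mathcal K$ under $R$ as under $R'$, and that $R=R'$ on $\mathcal K^\perp$.

Exchangeability and (9) give

$$\mathrm E|By|^2=\bar\tau(S_0B^*B)=O\big(\|B\|_{\mathcal M}\|B\|_2\big), \tag{10}$$

where $\|\cdot\|_{\mathcal M}$ is the operator norm in $\mathcal M$. Before the limit, $B'$ is independent of $x_1$ and $\|B-B'\|=O(p^{-1/2})$. Hence

$$\mathrm E|B'y|^2=\bar\tau(\Sigma B^*B)\le\sqrt K\,\|B\|_2^2. \tag{11}$$

The constant in (10) depends only on $K$. We can therefore define $By$ for every $B\in\mathcal M$, as a mean-square limit along bounded polynomial approximations.

**Step 2: $R$ is almost surely absolutely continuous on $\mathcal K$.** Before the limit, $\mathrm E[y^tSy]=\mathrm E\|S\|^2=O(1)$. So the limiting spectral measure of $y$ for $R$ has no atom at $0$. Let $\mu$ be its image under $r\mapsto r^{-1}-1$, and let $m_\mu$ be the Stieltjes transform of $\mu$. Lemma 3.3 gives

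$$\mathrm E\big(c\operatorname{Im}m_\mu(z)-T\big)_+\le4K/T.$$

Let $\mu_s$ be the singular part of $\mu$, and let $U$ be a bounded open interval. The Poisson integral of $\mu_s$ tends to zero almost everywhere, and converges weakly to $\mu_s$. Therefore

$$\liminf_{\eta\downarrow0}\int_U\big(c\operatorname{Im}m_\mu(t+i\eta)-T\big)_+\,dt\ge c\pi\mu_s(U).$$

Fatou's lemma yields $c\pi\,\mathrm E\mu_s(U)\le4K|U|/T$. Letting $T\to\infty$ shows that $\mu_s=0$ almost surely. In particular, $\phi$ is cyclic for $R$ on $\mathcal K$.

**Step 3: $Zy\in\mathcal K$ almost surely.** Fix a polynomial $B$. For real $T\ne0$, put

$$B_T=\frac1T\int_0^Te^{itR}Be^{-itR}\,dt,\qquad B_T'=\frac1T\int_0^Te^{itR'}B'e^{-itR'}\,dt.$$

Expanding the exponentials shows that (10) and (11) apply to these averages. By the mean ergodic theorem in $L^2(\mathcal M)$, $B_T$ converges to the *same* element $\bar B$ as $T\to+\infty$ and as $T\to-\infty$. This element is the projection of $B$ onto the commutant of $R$.

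Apply (10) and (11) to differences of the elements $B_TR^k$, for $k\ge0$. Each of $B_TR^ky$ and $B_T'(R')^ky$ converges in mean square, with a limit that is the same in both time directions. Choose $T_i\to\infty$ so that all these convergences hold almost surely along $\pm T_i$. The operators are uniformly bounded, so there are operators $Y,Y':\mathcal K\to\mathcal H$ with

$$B_{\pm T_i}\to Y,\qquad B'_{\pm T_i}\to Y'\qquad\text{strongly on }\mathcal K.$$

Moreover, $Yy=\bar By$.

Fix a realization with $y\ne0$, since otherwise there is nothing to prove. Apply the scattering theorem to $R$ and $R'$ on $\mathcal K$. Let $Q$ be the projection onto $\mathcal K^\perp$, so that $Qe^{itR}=Qe^{itR'}$.

For $v\in\mathcal K$, Step 2 and the Riemann–Lebesgue lemma show that $e^{-itR}v\to0$ weakly. Since $B-B'$ has finite rank, $(B-B')e^{-itR}v\to0$ in norm. Thus

$$Qe^{itR}Be^{-itR}v-Qe^{itR'}B'e^{-itR'}\Omega_\pm v\to0\qquad(t\to\pm\infty).$$

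Averaging separately over positive and negative times gives

$$QY=QY'\Omega_+=QY'\Omega_-.$$

Since $\Omega_-=\Omega_+V$, we get $QY(I-V)=0$. The range of $I-V$ is dense, so $QY=0$. Hence $\bar By\in\mathcal K$.

Now let $B$ run through bounded polynomial approximations of $Z$. Because $Z$ commutes with $R$, the elements $\bar B$ also converge boundedly to $Z$ in $L^2$. By (10), $Zy\in\mathcal K$ almost surely.

**Step 4: $Zy\perp\mathcal K$ almost surely.** Fix $k\ge0$. Define the real random variables

$$q=\langle y,R^kZy\rangle,\qquad q_j=\langle y,W_jy\rangle.$$

For a polynomial $B$, Lemma 3.1, exchangeability and (9) give

$$\mathrm E\big[\psi(q_j)\langle y,By\rangle\big]=\lim_\omega\mathrm E\big[w_j(x_1)\,x_1^tBx_1/p\big]=\bar\tau(S_jB).$$

By (10), the equality of the two outer terms extends to $B\in\mathcal M$. Take $B=R^kZ$, which is orthogonal to $L^2(\mathcal N)$. We obtain $\mathrm E[\psi(q_j)q]=0$. The weight $w_0=1$ similarly gives $\mathrm Eq=0$. Hence $\mathrm E[q\tanh q_j]=0$ for every $j$.

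The list $(P_j)$ contains every rational polynomial. Choose terms $W_j$ converging boundedly to $R^kZ$ in $L^2$. Then $q_j\to q$ in mean, so $\mathrm E[q\tanh q]=0$ and $q=0$ almost surely. This holds for all $k$, which proves the claim.

Steps 3 and 4 give $Zy=0$. By (10), $\bar\tau(ZS_0Z^*)=0$. The support projection of $S_0$ is $I-e$, so $Z(I-e)=0$. □

### A.5 Proof of Theorem 3.2

By Lemma 3.1, any bounded sequence $d$ of random scalars satisfies $\bar\tau(dW)=\bar\tau(d)\bar\tau(W)$ for all words $W$. Therefore

$$E_{\mathcal M}(dI)=\bar\tau(d)I. \tag{12}$$

**Lemma A.1.** *Let $D$ be a bounded sequence of random real symmetric matrices that satisfy the two conditions listed in Definition 2, with $\delta>0$ fixed and $b=o(p)$. Then $E_{\mathcal M}D\in\mathcal N$.*

**Proof of Lemma A.1.** The numbers $\rho_i=1/(1+l_i)$ are monotone and lie in $[0,1]$. Hence

$$\|DR_0-R_0D\|^2\le\frac{\|D\|_{\rm op}^2}{p}\sum_i\big(\rho_{\max(i-b,1)}-\rho_{\min(i+b,p)}\big)=O(b/p).$$

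Thus $D$ commutes with $R_0$ in $\mathcal U$. By bimodularity, so does $A=E_{\mathcal M}D$. Theorem 3.1 gives $A(I-e)\in\mathcal N$.

The spectral projection $1_{\{S>\delta\}}$ is at most $(1+1/\delta)(I-R_0)$. Its class in $\mathcal U$ is therefore orthogonal to $e$. It follows that $De=de$ for a bounded random scalar $d$. By (12), $Ae=\bar\tau(d)e\in\mathcal N$. □

Suppose that the difference of risks in Theorem 3.2 exceeds a positive constant along a subsequence. Choose $\omega$ supported on that subsequence. Let $D$ be a measurable oracle minimizer, and put $A=E_{\mathcal M}D$.

By Lemma A.1, $A\in\mathcal N$. It is real and self-adjoint, with spectrum in $\mathcal J$. Since $\chi$ is Lipschitz and $\chi(A)=A$, the candidates satisfy $\inf_j\|C_j-A\|_2=0$.

Fix $\varepsilon>0$ and take $g$ from (2). Because $g(C_j,\Sigma)\in\mathcal M$,

$$\begin{aligned}\lim_\omega\mathrm EL(D,\Sigma)&\ge\lim_\omega\mathrm EL(C_j,\Sigma)+\bar\tau\big[g(C_j,\Sigma)(D-C_j)\big]-\varepsilon\\&=\lim_\omega\mathrm EL(C_j,\Sigma)+\bar\tau\big[g(C_j,\Sigma)(A-C_j)\big]-\varepsilon.\end{aligned}$$

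The matrices $g(C_j,\Sigma)$ are bounded uniformly in $j$. We can therefore choose $j$ so that the trace term is at least $-\varepsilon$. For this fixed $j$, (4) gives

$$\lim_\omega\mathrm EL(D^*,\Sigma)\le\lim_\omega\mathrm EL(C_j,\Sigma)\le\lim_\omega\mathrm EL(D,\Sigma)+2\varepsilon.$$

This is a contradiction for small $\varepsilon$. The statement about $\hat L_{\hat\jmath}$ follows from the second inequality in (4). □

### A.6 Proof of Theorem 3.3

Use the loss $\|D-f(\Sigma)\|^2$ with $\mathcal J\supset f(\mathcal I)$. Write $\mathcal R_J=\mathrm E\|\hat D_J-f(\Sigma)\|^2$. We claim that, given $J$ and $\delta,\varepsilon>0$, there is a $J'>J$ such that

$$\mathrm E\|\Pi_\delta(\hat D_J-f(\Sigma))\|^2\le\mathcal R_J-\min_{j\le J'}\mathrm E\|C_j-f(\Sigma)\|^2+\varepsilon \tag{13}$$

for all large $n$, uniformly over models.

If the claim fails, choose counterexamples with $J'\to\infty$ and $n\to\infty$, and form their ultraproduct. Put $F=E_{\mathcal N}f(\Sigma)$ and $Z=f(\Sigma)-F$. Lemma A.1 applies to $\Pi_\delta Z$, so

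$$\|\Pi_\delta Z\|_2^2=\bar\tau(Z\,\Pi_\delta Z)=\bar\tau\big(Z\,E_{\mathcal M}\Pi_\delta Z\big)=0.$$

In $\mathcal U$ we have $\hat D_J=\sum_{j\le J}1_{\{\hat\jmath=j\}}C_j$. By (12), this element is orthogonal to $Z$. Hence

$$\|\Pi_\delta(\hat D_J-f(\Sigma))\|_2^2\le\|\hat D_J-F\|_2^2=\lim_\omega\mathcal R_J-\|Z\|_2^2.$$

The candidates approximate $F$, so the limit of the minimum in (13) is at most $\|Z\|_2^2$. This contradicts the choice of counterexamples and proves the claim.

By (4), the right side of (13) is eventually at most $\mathcal R_J-\mathcal R_{J'}+\varepsilon+4/J'$. Given an integer $N$, take $\delta=\varepsilon=1/N$ and $J^{(1)}=N$. Iterating the claim gives $J^{(1)}<\dots<J^{(N+1)}$. Put

$$\hat F^{(N)}=\frac1N\sum_{i=1}^N\hat D_{J^{(i)}}.$$

Convexity and telescoping show that, for large $n$ and uniformly over models,

$$\mathrm E\|\Pi_{1/N}(\hat F^{(N)}-f(\Sigma))\|^2=O(1/N).$$

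Let $N$ grow slowly with $n$. The range of $\Pi_\delta$ increases as $\delta$ decreases, so the first assertion follows.

For the second, apply the first to $f(t)=t,\dots,t^k$. This estimates the first $k$ moments of $\pi_i$, consistently on average over $\{i:l_i>\delta\}$. Let $\hat\pi_i$ be a probability measure on $\mathcal I$ whose moment vector is nearest to the estimated one. Its moment error is at most twice the estimation error.

By compactness, for each $\varepsilon>0$ there are $k$ and $\eta>0$ such that agreement of the first $k$ moments within $\eta$ implies $d_W\le\varepsilon$. Markov's inequality and a slowly increasing $k$ complete the proof. □

### A.7 Proof of Theorem 3.4

We first show that

$$\lim_{\delta\downarrow0}\limsup_n\ \frac1p\,\mathrm E\,\#\{i:0<l_i\le\delta\}=0. \tag{14}$$

Fix $\varepsilon>0$ and take $\kappa$ from Assumption 4. Let $k_0=\min(n,\lfloor(1-\varepsilon)p\rfloor)$. Call $k\le k_0$ *good* if the squared distance from $x_k$ to the span of its predecessors exceeds $\kappa p$. The number $r$ of good indices satisfies $\mathrm Er\ge(1-\varepsilon)k_0$.

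The Gram determinant of the good vectors $x_k/\sqrt n$ is at least $(\kappa/K)^r$. So is the product of the $r$ largest eigenvalues of $S$. If $N$ of those eigenvalues are at most $\delta<1$, their product is at most $\delta^Ne^{\operatorname{tr}S}$. Thus

$$N\log(1/\delta)\le\operatorname{tr}S+p\log(K/\kappa).$$

There are at most $\min(n,p)-r$ other nonzero eigenvalues, and this number has expectation at most $2\varepsilon p+1$. This proves (14).

A member of $\mathcal D(0,0)$ can be turned into a member of $\mathcal D(\delta,0)$ by changing only its eigenvalues at indices with $0<l_i\le\delta$. By (14) and the uniform continuity of $L$, Theorem 3.2 extends to $\delta=b=0$.

The same modification shows that $\|\Pi_0A-\Pi_\delta A\|^2=O(p^{-1}\#\{i:0<l_i\le\delta\})$ for bounded $A$. Since $d_W$ is bounded on measures supported in $\mathcal I$, both parts of Theorem 3.3 extend to $\delta=0$.

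Finally, let the data matrix $X=(x_1,\dots,x_n)$ be normal, and let $D(X)$ be rotation-equivariant. Assumption 4 holds under the stated conditions. Average $D(XO)$ over a Haar-distributed $O\in O(n)$, and call the result $\bar D$. Since $XO$ has the same law as $X$, convexity shows that this does not increase the risk.

The matrix $\bar D$ is an equivariant function of $S$. It therefore commutes with every orthogonal matrix that commutes with $S$, and so is scalar on each eigenspace of $S$. Hence $\bar D\in\mathcal D(0,0)$, and its loss is at least $L^{\rm or}(0,0)$. □
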